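# Composing Imperfect Diffusion Models: A Sharp Threshold at Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper addresses the composition of diffusion models that are accurate only on their own training distributions. The data consist of independent factors seen through a linear feature map. Each model changes one factor of a base distribution, and the target is the distribution in which all of these factors are changed. Soiffer et al. (2026) conjectured that score estimation error puts some compositions beyond the reach of every efficient inference-time method. We prove this conjecture for black-box methods and locate the threshold at which it begins to hold.

For every fixed condition number greater than one, composition in dimension $d$ requires $e^{\Omega(d)}$ model evaluations. This holds even if the feature map is known, training samples are available, and the score errors are exponentially small at all noise levels. For condition number one, we give a polynomial-time sampler. It needs only bounded data and inverse-polynomial mean-square accuracy, and it knows neither the feature map nor the factors. No overlap between the target and the training distributions is required.

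## 1 Introduction

*Compositional generation* asks pretrained models for samples from a distribution on which none of them was trained. In the canonical instance, $\mu_0$ is a base distribution and each of $\mu_1,\dots,\mu_k$ alters one factor of it, such as an object in a scene or a pathway in a cell. The target has density proportional to $\mu_0\prod_i(\mu_i/\mu_0)$. For diffusion models, the standard method adds the corresponding scores (Liu et al., 2022; Du et al., 2023). Bradley et al. (2025) proved this method correct when the factors occupy orthogonal subspaces and the scores are exact.

Outside that ideal case, a sampler faces two obstacles: (i) **approximation error**, because composition need not commute with noising, and (ii) **estimation error**, because the target lies where the models have seen no data. Particle correctors address the first obstacle (Skreta et al., 2025). Soiffer et al. (2026) found the second to be more damaging. They conjectured that "no inference-time technique can efficiently produce samples from the target distribution in certain well-motivated settings."

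The conjecture is informal. We take an inference-time technique to be any algorithm that accesses the models by evaluating them. Impossibility is immediate when the models do not determine the target, so we consider a setting in which they do. Our contributions are the following.

- **Exponential lower bound.** For every $\kappa>1$, two independent factors mixed by a known matrix of condition number $\kappa$ can require exponentially many evaluations to compose (Theorem 1). With unlimited evaluations, the bounded versions of these instances are solvable (Proposition 1).
- **Polynomial-time sampler.** For $\kappa=1$, on-distribution accuracy suffices. If the feature basis is known, $O(k/(\sigma^2\varepsilon^2))$ evaluations of each model give error $\varepsilon$ at resolution $\sigma$ (Theorem 2). If the basis is unknown, polynomially many suffice (Theorem 3).

The lower bound amplifies an arbitrarily small departure from orthogonality into a channel that reveals the conjunction of two bits and almost nothing else. The sampler never evaluates a model at the composed point. It runs one trajectory per model with common noise, and it thresholds the score differences so that the trajectories agree exactly on shared factors.

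| | Feature map | Scores | Samplers | Conclusion |
|---|---|---|---|---|
| Bradley et al. (2025) | Orthogonal | Exact | Score addition | Correct |
| Soiffer et al. (2026) | Various | Learned | Score addition, correctors | Empirical failure; conjecture |
| This paper | Known, any $\kappa>1$ | $L^2$ error $e^{-\Omega(d)}$ | All black-box | $e^{\Omega(d)}$ evaluations |
| This paper | Unknown, orthogonal | $L^2$ error $1/\mathrm{poly}$ | COAST (Section 6) | Polynomial time |

*Table 1: Guarantees for composing diffusion models.*

## 2 Related Work

**Composition of diffusion models.** Our data model is that of *factorized conditionals* in a feature space (Bradley et al., 2025). That study also gives evidence that non-orthogonal features obstruct sampling by annealing, but it does not rule out other algorithms. Soiffer et al. (2026) report failures with learned scores even for axis-aligned factors. Theorem 2 shows that, for bounded data and sufficiently accurate models, a different sampler avoids failures of this kind. Luo et al. (2026) study how guidance activates estimation errors.

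**Sampling with estimated scores.** Mean-square accuracy suffices for sampling the training distribution itself (Chen et al., 2023; Benton et al., 2024). We use this analysis in the language of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Xun and Price (2026) prove query lower bounds for that task. Gupta et al. (2024) show that posterior sampling is cryptographically hard. Our bound is unconditional, and it concerns a target that can be sampled by splicing two training samples once the factors are known.

**Score differences and hidden factors.** Varıcı et al. (2023) showed that changing one causal mechanism changes the score only in the coordinates that the mechanism involves. We need the special case of independent factors, which also underlies Bradley et al. (2025). Thresholded score differences (Couairon et al., 2023; Brack et al., 2023) and common noise (Wu and De la Torre, 2023) have been used as image-editing heuristics. Our basis-finding step is related to the diagonalization of randomly reweighted covariances in independent component analysis (Goyal et al., 2014). We discard nearly Gaussian directions by a log-Sobolev argument of the kind used by Zahm et al. (2022).

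**Coding arguments.** The lower bound uses soft covering and its converse (Wyner, 1975; Han and Verdú, 1993). The idea that a receiver can decode a function of two inputs without decoding the inputs is familiar from Nazer and Gastpar (2007).

## 3 Problem Setting

**Notations.** We write $|\cdot|$ for the Euclidean norm, for cardinality, and for the number of ones in a binary string. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a distribution $\mu$, we set $\mu^s=\mu*\mathcal N(0,s^2I)$, and $\mu_W$ is the law of its orthogonal projection onto a subspace $W$.

**The data generating process.** Let $M\in\mathbb R^{d\times d}$ be invertible, and let $I_0,\dots,I_k$ be a partition of $[d]$ into possibly empty sets, with $k\le d$. The observation is $X=MZ$, where the blocks $Z_{I_j}$ are independent.

- Under $\mu_0$, block $j$ has law $\alpha_j$.
- Under $\mu_i$, for $i\in[k]$, the law of block $i$ is replaced by $\alpha_i'$.
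- Under the **composition** $\mu_*$, all $k$ replacements are made.

We call such a family *factorized by $M$* and write $V_j=M\mathbb R^{I_j}$. When the densities exist and are positive, $\mu_*=\mu_0\prod_i(\mu_i/\mu_0)$.

**Diffusion models.** The denoiser of $\mu_i$ is
$$D_i(y,s)=\mathbb E[X\mid X+sG=y],\qquad X\sim\mu_i,\quad G\sim\mathcal N(0,I).$$
At $s=\infty$ it is the mean of $\mu_i$. It is equivalent to the score, because $\nabla\log\mu_i^s(y)=(D_i(y,s)-y)/s^2$. A *model* is a fixed function $\hat D_i$.

**Definition 1 (Accuracy).** A model is *$\eta$-accurate at level $s$* if
$$\mathbb E_{Y\sim\mu_i^s}|\hat D_i(Y,s)-D_i(Y,s)|^2\le\eta^2 .$$

This quantity is the excess denoising loss on the model's own training distribution.

## 4 Statement of the Objective

An algorithm may evaluate $\hat D_0,\dots,\hat D_k$ at adaptively chosen points and noise levels. It is not told the partition. Given a resolution $\sigma$ and a tolerance $\varepsilon$, it should return $\hat X$ with
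$$\mathrm{TV}(\mathrm{Law}(\hat X),\mu_*^\sigma)\le\varepsilon. \tag{1}$$

Consider families supported in a ball of radius $R$. We call a class of them *efficiently composable* if (1) is achievable with $\mathrm{poly}(d,R/\sigma,1/\varepsilon)$ evaluations whenever $\eta/R$ is below a fixed inverse polynomial in the same quantities. Running times refer to real arithmetic with Gaussian sampling and symmetric eigendecomposition.

**Objective.** We determine the values of $\kappa$ for which the families factorized by matrices of condition number at most $\kappa$ are efficiently composable.

## 5 Denoisers and Their Properties

### 5.1 Assumptions and Properties

The sampler uses the following normalization.

**Assumption 1.** The distributions $\mu_0,\dots,\mu_k$ are supported in the unit ball, and $\sigma\le1$. The models are $\eta$-accurate at every level $s\ge\sigma$ and take values in the unit ball.

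The last requirement can be enforced by projection. Put $T=\sigma^{-2}$ and $\theta_t=tX+B_t$, where $B$ is an independent Brownian motion. Then $\theta_T/T\sim\mu_i^\sigma$. Define
$$m_i(\theta,t)=\mathbb E[X\mid\theta_t=\theta]=D_i(\theta/t,t^{-1/2}),\qquad \Sigma_i(\theta,t)=\mathrm{Cov}(X\mid\theta_t=\theta)=\nabla_\theta m_i(\theta,t),$$
and define $\hat m_i$ from $\hat D_i$ in the same way. We use the grid $t_n=nh$ with $h=T/N$.

**Lemma 1 (Locality).** Suppose the $V_j$ are mutually orthogonal. The $V_j$-component of $m_i(\theta,t)$ depends only on $t$, the $V_j$-component of $\theta$, and $(\mu_i)_{V_j}$. The random matrix $\Sigma_i(\theta_t,t)$ is block diagonal with independent blocks. In particular, for $i\in[k]$,
$$\theta-\theta'\in V_i\quad\Longrightarrow\quad m_i(\theta,t)-m_0(\theta',t)\in V_i .$$

*Proof.* The prior and the Gaussian likelihood both factor over the $V_j$, and so does the posterior. ∎

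**Lemma 2 (Discretization).** Let $\mu$ have bounded support and denoiser $m$. Let $\xi_0=0$ and $\xi_{n+1}=\xi_n+hc_n(\xi_0,\dots,\xi_n)+g_n$, where the $c_n$ are bounded and the $g_n\sim\mathcal N(0,hI)$ are independent. Then
$$\mathrm{KL}\big((\theta_{t_n})_{n\le N}\,\big\|\,(\xi_n)_{n\le N}\big)\le\frac h2\operatorname{tr}\mathrm{Cov}(\mu)+\frac h2\sum_{n<N}\mathbb E|c_n(\theta_{t_0},\dots,\theta_{t_n})-m(\theta_{t_n},t_n)|^2 .$$

*Proof.* Given in Appendix A.1.

**Lemma 3 (Transfer of Accuracy).** Under Assumption 1, let $\mu'$ be supported in the ball of radius 2, with denoiser $m'$ and $\mathrm{TV}(\mu_i^\sigma,\mu'^\sigma)\le\zeta$. For $t\le T-h$,
$$\mathbb E_{\mu'}|\hat m_i(\theta_t,t)-m'(\theta_t,t)|^2\le3\Big(\eta+4\zeta+\sqrt{2\zeta(5+2d/h)}\Big).$$

*Proof.* Given in Appendix A.2.

Let $a_i$ and $C_i$ be the mean and covariance of $\mu_i$, and put $\Delta_i=a_i-a_0$.

**Lemma 4 (Simulation).** Under Assumption 1, let $\delta\in(0,1/2)$ and $\eta\le1/\mathrm{poly}(d,T,1/\delta)$. Each of the following can be produced in time $\mathrm{poly}(d,T,1/\delta)$, with Euclidean or Frobenius error at most $\delta$ except with probability $\delta$:

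1. estimates of $a_i$ and $C_i$;
2. for a given $t\in[\delta,T]$, a symmetric matrix coupled to a fresh draw of $\Sigma_i(\theta_t,t)$.

*Proof.* Given in Appendix A.3.

The last property says that a direction can be assigned to the background if its posterior covariance does not fluctuate and its first two moments do not change. Let $\bar\Sigma_i(t)=\mathbb E\Sigma_i(\theta_t,t)$ and $K_i(t)=\mathbb E(\Sigma_i(\theta_t,t)-\bar\Sigma_i(t))^2$. Note that $\operatorname{tr}K_i(t)\le1$. Define
$$K=\sum_{i=0}^k\frac1T\int_0^TK_i(t)\,dt+\sum_{i=1}^k\big[(C_i-C_0)^2+(\Delta_i\Delta_i^\top)^2\big]. \tag{2}$$

**Lemma 5 (Inert Subspaces).** Under Assumption 1, let $\omega\le1$. Suppose that each vector $v$ of an orthonormal basis of $W$ satisfies $v^\top Kv\le\omega^4$ and $|C_0v-c_vv|\le\omega$ for some $c_v\in[0,1]$. Then $\mu_i'=(\mu_0)_W\otimes(\mu_i)_{W^\perp}$ satisfies
$$\mathrm{TV}(\mu_i^\sigma,\mu_i'^\sigma)\le9T^2\sqrt{d\omega},\qquad i=0,\dots,k.$$

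*Proof.* Given in Appendix A.4.

### 5.2 Interpreting the Assumptions

Assumption 1 allows the training distributions and the target to have disjoint supports. It is too weak for score addition.

For example, let $\mu_0,\mu_1,\mu_2$ be point masses at $(0,0),(1,0),(0,1)$. Keep the last two models exact. Let $\hat D_0(y,s)=(-1,0)$ when $s\le\sqrt2\sigma$ and $|y|>1/2$, and let it be zero otherwise. Then $\eta^2\le e^{-1/(16\sigma^2)}$. With high probability, the drift $\hat m_1+\hat m_2-\hat m_0$ equals $(1,1)$ until time $T/2$ and $(2,1)$ afterwards. As $\sigma\to0$, its output concentrates at $(3/2,1)$, whereas the target is $(1,1)$.

## 6 COAST Algorithm

The **Co**upled **A**nd **S**parsified **T**rajectories (COAST) algorithm treats orthogonal features. Steps 1–3 find a basis and are skipped if $M$ is known. They use a small parameter $w$, with $1/w$ an integer, and call Lemma 4 with $\delta=w^{20}$.

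**Step 1 – Estimate moments.** Estimate all $a_i$ and $C_i$. Sort the eigenvalues of $\hat C_0$ and cut the list at every gap larger than $w$. Let $\hat E_b$ be the spectral projections of the resulting clusters.

**Step 2 – Sample covariance fluctuations.** Draw $L=w^{-2}$ independent uniform times $r_1,\dots,r_L\in[0,T]$ and keep them fixed. Consider the random matrix
$$S=\frac1{\sqrt{2L}}\sum_{i=0}^k\sum_{l=1}^L(\Sigma_{i,l}-\Sigma'_{i,l})+\sum_{i=1}^k\big[e_i(C_i-C_0)+e_i'\Delta_i\Delta_i^\top\big]. \tag{3}$$
Here $\Sigma_{i,l},\Sigma'_{i,l}$ are draws of $\Sigma_i(\theta_{r_l},r_l)$ and $e_i,e_i'$ are uniform signs, all independent. For each $q\in[d^2]$, simulate $J=w^{-14}$ fresh copies of $S$, and let $\hat G_q$ be their sum divided by $\sqrt J$.

**Step 3 – Select a basis.** Form
$$\hat\Phi=\sum_b\hat E_b\Big(\sum_q\hat G_q^2\Big)\hat E_b .$$
Choose an orthonormal eigenbasis of $\hat\Phi$ with each vector in the range of one $\hat E_b$. If $M$ is known, use its columns instead.

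**Step 4 – Run coupled trajectories.** Set
$$N=\lceil8(k+1)T/\varepsilon^2\rceil,\qquad\gamma=\varepsilon\big/\big(3\sqrt{(k+1)Td}\big).$$
Let $\mathrm{Thr}$ set to zero every coordinate, in the chosen basis, of magnitude at most $\gamma$. Start from $\theta_0^i=0$. For $n=0,\dots,N-1$, draw one vector $g_n\sim\mathcal N(0,hI)$ and compute
$$b_n^0=\hat m_0(\theta_n^0,t_n),\qquad b_n^i=b_n^0+\mathrm{Thr}\big(\hat m_i(\theta_n^i,t_n)-b_n^0\big)\quad(i\in[k]),$$
$$\theta_{n+1}^i=\theta_n^i+hb_n^i+g_n\quad(i=0,\dots,k).$$

**Step 5 – Combine.** With $\theta_n^*=\theta_n^0+\sum_{i\in[k]}(\theta_n^i-\theta_n^0)$, return $\hat X=\theta_N^*/T$.

## 7 Composability Results

Section 7.1 establishes the lower bound, and Section 7.2 analyzes COAST.

### 7.1 Hardness for Non-orthogonal Features

**A conjunction gadget.** Fix $\kappa>1$ and put $\rho=(\kappa-1)/(\kappa+1)$. The matrix
$$M_\ell=\begin{pmatrix}I_\ell&\rho I_\ell\\ \rho I_\ell&I_\ell\end{pmatrix}$$
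has condition number $\kappa$. It mixes two *slots* of dimension $\ell$, indexed by $b\in\{0,1\}$.

Slot $b$ encodes a bit $a_b$ by a draw from a distribution $\lambda_{b,a_b}$. A symbol $a=(a_0,a_1)$ is thus encoded as
$$x^\circ+\tau M_\ell G,\qquad x^\circ=M_\ell\zeta,\quad\zeta\sim\lambda_{0,a_0}\otimes\lambda_{1,a_1}, \tag{4}$$
where $\tau\ge0$ is a smoothing parameter. Let $Q_a$ be the law of this encoding after adding $\mathcal N(0,I)$ noise.

**Lemma 6 (Gadget).** For every $\delta\in(0,1)$ there are $\ell$, $\tau_0>0$, and finitely supported $\lambda_{b,0},\lambda_{b,1}$ with disjoint supports for each $b$, such that for all $\tau\le\tau_0$,
$$\mathrm{TV}(Q_{01},Q_{00})<\delta/2,\qquad\mathrm{TV}(Q_{10},Q_{00})<\delta/2,\qquad\mathrm{TV}(Q_{11},Q_{00})>1-\delta/2 .$$

*Proof.* Given in Appendix B.1.

**The random instance.** Let $d=2\ell n$, and let $M$ be block diagonal with $n$ copies of $M_\ell$. A word $z\in\mathcal Z=(\{0,1\}^2)^n$ is encoded symbol by symbol, independently, using (4).

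Draw a hidden $\pi$ uniformly from $\{0,1\}^n$. Define the two *halves* and the *pattern* of $z$ by
$$u(z)=(z_{j,\pi_j})_j,\qquad v(z)=(z_{j,1-\pi_j})_j,\qquad\chi(z)=(z_{j,0}z_{j,1})_j=u(z)\wedge v(z).$$
The pattern does not depend on $\pi$.

Put $\beta=10^{-4}$. Fix an absolute constant $\delta>0$ with $\sqrt\delta\le\beta/6$, small enough that Hamming balls of radius $5\delta n$ in $\{0,1\}^n$ and in $\mathcal Z$ have at most $2^{\beta n/2}$ points. Let $A,A',B,B'\subseteq\{0,1\}^n$ be independent random sets, each containing every string independently with probability
$$p=3^{-3n/8}\,2^{\sqrt\delta n}\le2^{-0.59n}.$$
Identifying $z$ with $(u(z),v(z))$, define
$$\mathcal C_0=A\times B,\qquad\mathcal C_1=A'\times B,\qquad\mathcal C_2=A\times B',\qquad\mathcal C_*=A'\times B'.$$
Let $\mu_i$ be the law of the encoding of a uniform word of $\mathcal C_i$. This family is factorized by $M$, with $I_1$ consisting of the slots $(j,\pi_j)$ and $I_2$ of the others. Its composition is $\mu_*$.

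**Reduction to fiber queries.** A word is *typical* if each of the four symbols occurs between $(1/4-\delta)n$ and $(1/4+\delta)n$ times. The *fiber* $F_\chi$ is the set of typical words with pattern $\chi$. A *fiber query* $(i,\chi)$, with $i\in\{0,1,2\}$, returns $\mathcal C_i\cap F_\chi$. Below, $\tau\in\{0,\tau_0\}$, and implicit constants depend only on $\kappa$.

**Lemma 7 (Accurate Models).** There are fixed procedures with the following properties, with probability $1-e^{-\Omega(n)}$ over the instance.

1. Using at most $2^{\beta n/2}$ fiber queries per evaluation, they compute models that are $e^{-\Omega(n)}$-accurate at every level. If $\tau=\tau_0$, the score estimates also have $L^2(\mu_i^s)$ error $e^{-\Omega(n)}$ for every $s\ge0$.
2. Using one fiber query, they sample $\mu_i$ within total variation $e^{-\Omega(n)}$.

*Proof.* Given in Appendix B.2.

**Lemma 8 (Fiber Queries Hide the Composition).** Suppose an algorithm makes at most $2^{\beta n}$ fiber queries and then names at most $2^{\beta n}$ words. The probability that any named word belongs to $\mathcal C_*$ is $e^{-\Omega(n)}$.

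*Proof.* Given in Appendix B.3.

**Theorem 1 (Hardness of Composition).** For every $\kappa>1$ there are $c,\sigma_0>0$ and an integer $\ell$ such that the following holds for all large multiples $d$ of $2\ell$, with a fixed matrix $M$ of condition number $\kappa$.

Consider any randomized algorithm that knows $M$ and uses at most $e^{cd}$ model evaluations and training samples. There is a family $\mu_0,\mu_1,\mu_2$ factorized by $M$, with models that are $e^{-cd}$-accurate at every level, and a set $\mathcal G\subseteq\mathbb R^d$, such that
$$\mu_*^\sigma(\mathcal G)\ge1-e^{-cd}\quad\text{for all }\sigma\in[0,\sigma_0],\qquad\mathbb P\big(\mathrm{dist}(\hat X,\mathcal G)\le c\sqrt d\big)\le e^{-cd}.$$
The family can be chosen in either of two forms:

- **(a)** supported in a ball of radius $O(\sqrt d)$;
- **(b)** finite Gaussian mixtures with a common nonsingular covariance, with $L^2$ score error at most $e^{-cd}$ at every level $s\ge0$.

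*Proof.* Given in Appendix B.4.

The output therefore has total variation error $1-o(1)$ and Wasserstein error $\Omega(\sqrt d)$. Form (b) has smooth positive densities and target $\mu_1\mu_2/\mu_0$, so it is an instance of the task posed by Soiffer et al. (2026). The next result shows that the obstruction is the number of evaluations.

**Proposition 1.** For the instances of Theorem 1(a), an algorithm with unlimited evaluations can sample $\mu_*$ within total variation $e^{-\Omega(d)}$.

*Proof.* Given in Appendix C.3.

### 7.2 Efficient Composition for Orthogonal Features

**Coupled trajectories (Steps 4–5).** By Lemma 1, the true score difference vanishes outside $V_i$ as long as the two trajectories agree there. Thresholding removes the estimation error in those coordinates, so the agreement persists. It also changes each drift very little, so each trajectory stays where its own model is accurate.

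**Theorem 2 (Composition in a Known Basis).** Let the family be factorized by a known orthogonal matrix, with bounded supports and $\operatorname{tr}C_i\le2$. Let $\sigma\le1$ and $\varepsilon\le1/2$. Suppose the models are $\eta$-accurate at the grid times $t_0,\dots,t_{N-1}$, where
$$\eta\le\frac{\varepsilon^{5/2}\sigma^2}{50(k+1)^{3/2}\sqrt d}.$$
Then Steps 4–5 achieve (1) with $N$ evaluations of each model.

*Proof.* Given in Appendix C.1.

**Finding the basis (Steps 1–3).** The blocks of (3) fluctuate independently, which separates their eigenvalues. Hence an eigenvector of $\hat\Phi$ whose eigenvalue is not small lies almost inside one factor. Lemma 5 handles the other eigenvectors. The factors themselves are never identified.

**Theorem 3 (Composition in an Unknown Basis).** There is a polynomial $P$ with the following property. Suppose the $V_j$ are mutually orthogonal, $\varepsilon\le1/2$, and Assumption 1 holds with $\eta\le1/P(d,1/\sigma,1/\varepsilon)$. Then COAST, with a suitable inverse-polynomial $w$ and tolerance $\varepsilon/4$ in Step 4, achieves (1) in polynomial time.

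*Proof.* Given in Appendix C.2.

Rescaling to the unit ball and combining Theorems 1(a) and 3 gives the threshold.

**Corollary 1.** The families factorized by matrices of condition number at most $\kappa$ are efficiently composable if and only if $\kappa=1$.

## 8 Conclusion and Future Work

On-distribution accuracy suffices for composing independent orthogonal factors. Any fixed departure from orthogonality can make the same task exponentially hard.

Three questions remain. First, the lower bound is a black-box result, and its models are not claimed to be small networks. Hardness for algorithms that read network weights would need a computational assumption. Second, the polynomial in Theorem 3 has large degree, and we have not optimized it. Third, we have not determined the complexity when $\kappa-1$ tends to zero with the dimension.

## Appendix A. Proofs of Denoiser Properties

### A.1 Proof of Lemma 2

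Write $m_t=m(\theta_t,t)$. By the innovations theorem, $d\theta_t=m_t\,dt+dW_t$ for a Brownian motion $W$ in the filtration of $\theta$. The chain $\xi$ is the grid restriction of a process with drift $c_n$ on $[t_n,t_{n+1})$. Both drifts are bounded, so Girsanov's theorem bounds the divergence by
$$\frac12\sum_n\int_{t_n}^{t_{n+1}}\mathbb E|m_t-c_n|^2dt .$$
Since $m_t$ is a martingale, the integrand is at most $\mathbb E|m_{t_{n+1}}-m_{t_n}|^2+\mathbb E|m_{t_n}-c_n|^2$. The first terms sum to at most $\operatorname{tr}\mathrm{Cov}(\mu)$. ∎

### A.2 Proof of Lemma 3

For densities $f,f'$ and functions $m,m'$ with $|m|\le1$, the triangle inequality gives
$$\int|m-m'|f'\le\int|mf-m'f'|+\int|f-f'|. \tag{5}$$

The law of $\theta_t$ given $\theta_T$ is a Brownian bridge marginal and does not depend on the data law. Hence the two joint laws of $(\theta_t,\theta_T)$ are within total variation $\zeta$.

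Put $\Psi=(\theta_T-\theta_t)/(T-t)$. Its conditional mean given $\theta_t$ is $m_i$ under the first law and $m'$ under the second. Its two second moments sum to at most $5+2d/h$. By Cauchy–Schwarz and (5),
$$\mathbb E_{\mu'}|m_i-m'|\le\sqrt{2\zeta(5+2d/h)}+2\zeta .$$
Also $\mathbb E_{\mu'}|\hat m_i-m_i|\le\eta+2\zeta$. Add these bounds and use $|\hat m_i-m'|\le3$. ∎

### A.3 Proof of Lemma 4

Apply Lemma 2 with drift $\hat m_i$ and step $h'$ on $[0,t]$. By Pinsker's inequality, this samples $\theta_t$ within total variation $\sqrt{h'+T\eta^2}$. That error can be made smaller than any required inverse polynomial, so we may treat polynomially many draws as exact. Part 1 follows from the empirical moments of $\theta_T/T$, after subtracting $\sigma^2I$ from the covariance.

For part 2, take forward differences of $\hat m_i(\cdot,t)$ at $\theta_t$ in the $d$ coordinate directions, with step $\varrho=\delta^2/(8d)$. Each shifted point is within total variation $\varrho/\sqrt t$ of $\theta_t$. The model error is therefore at most $\varrho^2$ at all $d+1$ points, except with probability
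$$(d+1)\eta^2/\varrho^4+d\varrho/\sqrt\delta\le\delta/2 .$$
Second directional derivatives of $m_i$ are third central posterior moments and have norm at most 8. Each column of $\Sigma_i=\nabla m_i$ is thus estimated within $4\varrho+2\varrho$. The Frobenius error is at most $6\varrho\sqrt d\le\delta$, and symmetrizing does not increase it. ∎

### A.4 Proof of Lemma 5

Fix $i$ and a basis vector $v$, and write $c=c_v$. From (2),
$$|(C_i-cI)v|\le2\omega,\qquad|\Delta_i\cdot v|\le\omega,\qquad\int_0^T|K_i(t)v|\,dt\le T\omega^2 .$$
The last bound uses $K_i^2\preceq K_i$ and Jensen's inequality.

**The denoiser is nearly affine along $v$.** The best affine estimator of $X$ from $\theta_t$ has error covariance $H_t=C_i(I+tC_i)^{-1}$, and $H_t'=-H_t^2$. The stochastic localization identity $dm_t=\Sigma_i\,dW_t$ gives
$$\bar\Sigma_i'=-\mathbb E\Sigma_i^2=-\bar\Sigma_i^2-K_i .$$
The matrix $F_t=H_t-\bar\Sigma_i(t)$ is the second moment of the difference between the posterior mean and the affine estimator. It satisfies $F_0=0$, $\|F_t\|\le1$, and $F'=-\bar\Sigma_iF-FH+K_i$.

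Put $c_t=c/(1+tc)$. The map $x\mapsto x/(1+tx)$ is 1-Lipschitz on $[0,\infty)$, so $|(H_t-c_tI)v|\le2\omega$ by the spectral theorem. Moreover,
$$(Fv)'=-(\bar\Sigma_i+c_tI)Fv-F(H-c_tI)v+K_iv .$$
Since $\bar\Sigma_i+c_tI\succeq0$, we obtain $|F_Tv|\le2T\omega+T\omega^2\le3T\omega$.

**The score is nearly Gaussian along $v$.** For $Y\sim\mu_i^\sigma$, the relation between scores and denoisers gives
$$\mathbb E\big(v\cdot[\nabla\log\mu_i^\sigma(Y)+(C_i+\sigma^2I)^{-1}(Y-a_i)]\big)^2=T^2v^\top F_Tv\le3T^3\omega .$$
The map $x\mapsto1/(x+\sigma^2)$ is $T^2$-Lipschitz. Replacing $C_i$ by $cI$ therefore introduces a term of second moment at most $8T^4\omega^2$. Replacing $a_i$ by $a_0$ then introduces one of second moment at most $T^2\omega^2$. Thus
$$\mathbb E\Big(v\cdot\nabla\log\mu_i^\sigma(Y)+\frac{v\cdot(Y-a_0)}{c_v+\sigma^2}\Big)^2\le36T^4\omega .$$

**Conclusion.** Let $\Gamma$ be the Gaussian on $W$ with independent coordinates of means $v\cdot a_0$ and variances $c_v+\sigma^2\le2$. By the Gaussian log-Sobolev inequality (Gross, 1975), divergence from $\Gamma$ is at most the relative Fisher information. Apply this to the $W$-component of $Y$ conditionally on its $W^\perp$-component:
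$$\mathrm{KL}\big(\mu_i^\sigma\,\|\,\Gamma\otimes(\mu_i^\sigma)_{W^\perp}\big)\le36dT^4\omega .$$
The corresponding total variation is at most $T^2\sqrt{18d\omega}$. The case $i=0$ gives the same bound between $\Gamma$ and $(\mu_0^\sigma)_W$. Adding the two proves the lemma. ∎

## Appendix B. Proofs of Hardness Results

### B.1 Proof of Lemma 6

Consider the channel $Y=M_1(U,U')^\top+G$ with independent standard Gaussian inputs and noise. Its mutual informations are
$$\mathsf I_2=I(U,U';Y)=\tfrac12\log\big((2+\rho^2)^2-4\rho^2\big),\qquad\mathsf I_1=I(U;Y)=\mathsf I_2-\tfrac12\log(2+\rho^2).$$
Since $\rho\ne0$, we have $\mathsf I_1<\mathsf I_2/2$. Choose rates with $\mathsf I_1<r_-<r<r_+<\mathsf I_2/2$.

For now, let $\tau=0$ and $\lambda_{b,0}=\mathcal N(0,I_\ell)$. Let $\lambda_{b,1}$ be uniform on a codebook of $\lceil e^{\ell r}\rceil$ independent $\mathcal N(0,I_\ell)$ points, drawn independently for the two slots. Then $Q_{00}$ is the output law of $\ell$ uses of the channel above.

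Let $L_1$ and $L_2$ be the densities, relative to $Q_{00}$, of the output given the first input and given both inputs, respectively. Under the joint law of inputs and output, the law of large numbers gives $\ell^{-1}\log L_j\to\mathsf I_j$ in probability.

The density $dQ_{10}/dQ_{00}$ is the average of $L_1$ over the first codebook. Split $L_1$ according to whether it exceeds $e^{\ell r_-}$, and bound the truncated part by its variance. This gives
$$\mathbb E\|Q_{10}-Q_{00}\|_1\le2\,\mathbb P(L_1>e^{\ell r_-})+e^{-\ell(r-r_-)/2}\longrightarrow0 .$$
The same holds for $Q_{01}$.

Next, let $\mathcal D$ be the set of outputs for which some pair of codewords has $L_2>e^{2\ell r_+}$. Markov's inequality and a union bound give $Q_{00}(\mathcal D)\le\lceil e^{\ell r}\rceil^2e^{-2\ell r_+}\to0$. On the other hand, $\mathbb EQ_{11}(\mathcal D)\ge\mathbb P(L_2>e^{2\ell r_+})\to1$.

For large $\ell$, some pair of codebooks therefore satisfies the three strict inequalities. Convolution with $\mathcal N(0,I)$ turns weak convergence into convergence in total variation. The inequalities thus persist when each $\lambda_{b,0}$ is replaced by a close finitely supported approximation that avoids the codebook, and when $\tau$ is small. ∎

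### B.2 Proof of Lemma 7

Write $X^\circ$ for the concatenation of the discrete points $x^\circ$ in (4). Then $|X^\circ|\le R=O(\sqrt n)$. At level $s$, the observation $Y$ equals $X^\circ$ plus Gaussian noise of covariance $\Lambda_s=\tau^2MM^\top+s^2I$. With $f_i(y,s)=\mathbb E[X^\circ\mid Y=y]$,
$$\nabla\log\mu_i^s(y)=\Lambda_s^{-1}(f_i-y),\qquad D_i=y+s^2\Lambda_s^{-1}(f_i-y).$$
We have $\|s^2\Lambda_s^{-1}\|\le1$, and $\|\Lambda_s^{-1}\|=O(1)$ if $\tau=\tau_0$. It suffices to construct $\hat f_i$, of norm at most $R$, with $\mathbb E|\hat f_i-f_i|\le e^{-\Omega(n)}$ uniformly in $s$.

**An erasure channel.** By Lemma 6, the minimum of the densities of $Q_{00},Q_{01},Q_{10}$ has mass at least $1-\delta$. Hence these laws can be written as $Q_a=(1-\delta)Q_?+\delta Q_a'$ with a common $Q_?$.

Obtain $\bar z$ from $z$ by keeping every symbol $11$ and erasing each other symbol independently with probability $1-\delta$. For $s\ge1$, the channel $z\to Y$ factors through $\bar z$.

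**The code is nearly invisible through this channel.** Let $\nu$ be uniform on $\mathcal Z$, and put $\xi_i(z)=p^{-2}\mathbf 1\{z\in\mathcal C_i\}$. Let $\psi$ range over the constant 1 and the $4n$ indicators $\mathbf 1\{z_j=a\}$. Define
$$\epsilon_{i,\psi}=\mathbb E_\nu\big|\mathbb E_\nu[(\xi_i-1)\psi\mid\bar z]\big| .$$

Suppose $\bar z$ has $e$ erasures. Given $\bar z$, the erased symbols are independent and uniform on $\{00,01,10\}$. Two conditionally independent words are equal with probability $3^{-e}$. They share a specified half with probability $(5/9)^e\le3^{-e/2}$.

Over the random sets, the covariance of $\xi_i(z)$ and $\xi_i(z')$ is at most $p^{-2}$ if $z=z'$. It is at most $p^{-1}$ if they share exactly one half, and it is zero otherwise. The inner expectation above therefore has mean square at most
$$p^{-2}3^{-e}+2p^{-1}3^{-e/2}.$$
By Hoeffding's inequality, $e\ge(3/4-2\delta)n$ except with $\nu$-probability $\exp(-2\delta^2n)$. For such $e$,
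$$p^{-1}3^{-e/2}\le3^{\delta n}2^{-\sqrt\delta n}=e^{-\Omega(n)} .$$
For the other values of $\bar z$, the inner expectation has mean absolute value at most 2. Thus $\mathbb E\epsilon_{i,\psi}=e^{-\Omega(n)}$.

Also, $\sum_{z\text{ atypical}}\xi_i(z)\nu(z)$ has expectation at most $8e^{-2\delta^2n}$. By Markov's inequality, all these quantities are simultaneously $e^{-\Omega(n)}$ with probability $1-e^{-\Omega(n)}$. Fix such an instance.

The uniform law $\nu_i$ on $\mathcal C_i$ is the normalization of $\xi_i\nu$, whose mass is within $\epsilon_{i,1}$ of 1. Consequently:

- **(i)** A word drawn from $\nu_i$ is typical with probability $1-e^{-\Omega(n)}$.
- **(ii)** For every $\psi$, the images of the measures $\psi\nu_i$ and $\psi\nu$ under the erasure channel differ by $e^{-\Omega(n)}$ in $L^1$.

**High noise ($s>1$).** Let $\hat f_i$ be the posterior mean of $X^\circ$ under the prior $\nu$. This needs no queries. By data processing, (ii) also holds for the channel $z\to Y$. Inequality (5) then gives
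$$\mathbb E_{Y\sim\mu_i^s}\big|\nu_i(z_j=a\mid Y)-\nu(z_j=a\mid Y)\big|\le e^{-\Omega(n)} .$$
Under either prior, the $j$-th block of the posterior mean is
$$\sum_a\mathbb P(z_j=a\mid Y)\,\mathbb E[X_j^\circ\mid z_j=a,Y_j].$$
The second factor is bounded and is the same for both priors. Summing over $j$ proves accuracy.

**Low noise ($s\le1$).** At $s=1$, Lemma 6 gives a test for whether a symbol is $11$, with error at most $\delta$ on each of the four symbols. For $s<1$, one can add noise and use that test. The deterministic test minimizing the sum of the four errors therefore has each error at most $4\delta$.

Apply it to every block of $y$ to obtain $\hat\chi(y)$. For every $z$, the Hamming distance from $\hat\chi(Y)$ to $\chi(z)$ exceeds $5\delta n$ with probability at most $e^{-2\delta^2n}$.

Let $\mathcal L(y)$ be the union of the fibers whose patterns lie within distance $5\delta n$ of $\hat\chi(y)$. At most $2^{\beta n/2}$ queries list $\mathcal C_i\cap\mathcal L(y)$. Let $\hat f_i$ be the posterior mean for the uniform prior on this list, or zero if the list is empty. This is the true posterior mean conditioned on $z\in\mathcal L(y)$. Using (i),
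$$\mathbb E|\hat f_i-f_i|\le2R\,\mathbb P(z\notin\mathcal L(Y))=e^{-\Omega(n)} .$$

**Samples.** Draw $\chi$ from its law under $\nu$, and encode a uniform element of $\mathcal C_i\cap F_\chi$. Return zero if this set is empty. The pattern is a function of $\bar z$, so (ii) shows that its laws under $\nu$ and $\nu_i$ are exponentially close. By (i), the restriction to typical words costs a further $e^{-\Omega(n)}$. ∎

### B.3 Proof of Lemma 8

We may assume that the algorithm is deterministic, never repeats a query, and queries only nonempty fibers.

Its transcript determines the union $E_i$ of the fibers queried with index $i$, the sets $P_i=\mathcal C_i\cap E_i$, and the set $E_*$ of named words. A *hit* is a pair $(i,z)$ with $z\in P_i$. Let $H$ be the number of hits. Let $\mathcal S$ be the set of patterns occurring in $E_0\cup E_1\cup E_2\cup E_*$, so that $|\mathcal S|\le2^{\beta n+1}$.

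**A null experiment.** Replace $\mathcal C_0,\mathcal C_1,\mathcal C_2$ by independent sets that contain each word independently with probability $p^2$. The transcript $\mathfrak t$ is now independent of $\pi$, and
$$\mathbb P_{\rm null}(\mathfrak t)=p^{2H}(1-p^2)^{|E_0|+|E_1|+|E_2|-H}. \tag{6}$$
Call $(\mathfrak t,\pi)$ *good* if:

1. $H\le2^{2\beta n}$;
2. both halves of every hit have at least $0.45n$ ones;
3. $u(z)\wedge v(z')\notin\mathcal S$ for every ordered pair of distinct hits $(i,z),(i',z')$.

We show that the null experiment is good with probability $1-e^{-\Omega(n)}$.

*Condition 1.* At most $3^{(3/4+\delta)n}$ words, typical or not, have a given queried pattern, and
$$p^23^{(3/4+\delta)n}\le2^{\beta n/2}. \tag{7}$$
Thus $\mathbb EH\le2^{3\beta n/2}$, and Markov's inequality applies.

*Condition 2.* For a fixed typical word and uniform $\pi$, each half has independent coordinates and expected weight at least $(1/2-2\delta)n\ge0.49n$. Its weight is below $0.45n$ with probability at most $e^{-0.003n}$. Take a union bound using condition 1.

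*Condition 3.* Say that position $j$ is *crossed* for $z,z'$ if $\{z_j,z_j'\}=\{01,10\}$. Call two words *close* if they have fewer than $n/100$ crossed positions.

Fix a typical $z$ and a queried pattern $\chi$. At least $(1/4-3\delta)n\ge n/5$ positions have $z_j\in\{01,10\}$ and $\chi_j=0$. A uniform word with pattern $\chi$ is crossed with $z$ at each of these positions independently with probability $1/3$. By Hoeffding's inequality, at most a fraction $e^{-0.03n}$ of the words with that pattern are close to $z$.

Each query exposes fresh independent memberships. Together with (7), this bounds the expected number of close pairs of distinct hits, including pairs from the same query, by $2^{3\beta n}e^{-0.03n}$.

Suppose there are no close pairs. At a crossed position, $(u(z)\wedge v(z'))_j=z_{j,\pi_j}$, and these bits are independent and uniform over $\pi$. Condition 3 thus fails with probability at most $H^2|\mathcal S|2^{-n/100}$. Under condition 1 this is $e^{-\Omega(n)}$.

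**Comparison with the real experiment.** Fix a good pair $(\mathfrak t,\pi)$. Regard the independent membership bits of $A,A',B,B'$ as vertices. Each pair $(i,z)$ with $z\in E_i$ and $i\in\{0,1,2,*\}$ is an edge between the two bits whose product is $\mathbf 1\{z\in\mathcal C_i\}$. Distinct pairs give distinct edges. Call an edge *present* if both of its endpoints equal 1. The event that the transcript is $\mathfrak t$ and $E_*\cap\mathcal C_*=\emptyset$ says exactly that the present edges are the hits.

Two distinct hits cannot share a half, since $u(z)\wedge v(z')$ would then be the pattern of one of them. The hits therefore have $2H$ distinct endpoints. All of these equal 1 with probability $p^{2H}$, and we condition on that event. By condition 3, no other edge has both endpoints among them.

By condition 2, a given half of a hit can be completed to a given pattern in at most $2^{0.55n}$ ways. Each vertex takes part in two of the four codes. Hence at most $4H|\mathcal S|2^{0.55n}$ edges have exactly one conditioned endpoint. Each of these is absent with probability $1-p$. Every remaining non-hit edge is absent with probability $1-p^2$.

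These absences are decreasing events in independent bits. Harris's inequality (1960) states that such events occur together with probability at least the product of their probabilities. Comparing with (6),
$$\mathbb P(\mathfrak t,\ E_*\cap\mathcal C_*=\emptyset\mid\pi)\ge\mathbb P_{\rm null}(\mathfrak t)\,\big(1-4H|\mathcal S|2^{0.55n}p-|E_*|p^2\big).$$
The last factor is $1-e^{-\Omega(n)}$, because $3\beta+0.55<0.59$. Summing over good transcripts and averaging over $\pi$ proves the lemma. ∎

### B.4 Proof of Theorem 1

Let $\varrho>0$ be the minimum distance between distinct possible values of $x^\circ$ in one gadget. Each value determines its symbol. Decrease $\tau_0$ and choose $\sigma_0$ so that the total Gaussian perturbation of a gadget exceeds $\varrho/4$ with probability at most $\delta$, whenever $\tau\le\tau_0$ and $\sigma\le\sigma_0$. Take $\tau=0$ for form (a) and $\tau=\tau_0$ for form (b).

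Let $\mathcal G$ consist of the points $x$ for which some discrete encoding $X^\circ$ of a word in $\mathcal C_*$ satisfies $|x_j-X_j^\circ|\le\varrho/4$ in all but $2\delta n$ gadgets. Hoeffding's inequality gives $\mu_*^\sigma(\mathcal G)\ge1-e^{-2\delta^2n}$.

Run the algorithm with the models and simulated samples of Lemma 7. For small $c$, this takes at most $2^{\beta n}$ fiber queries. On the instances covered by that lemma, simulating the samples changes the output law by $e^{-\Omega(n)}$.

Round each block of the output $\hat X$ to the nearest possible $x^\circ$, and let $\hat z$ be the resulting word. Name all words within Hamming distance $3\delta n$ of $\hat z$. By Lemma 8, none lies in $\mathcal C_*$, except with probability $e^{-\Omega(n)}$.

On that event, take any $x\in\mathcal G$ and its associated $X^\circ$. In at least $\delta n$ gadgets we have both $|\hat X_j-X_j^\circ|\ge\varrho/2$ and $|x_j-X_j^\circ|\le\varrho/4$. Thus $|\hat X-x|\ge\varrho\sqrt{\delta n}/4$.

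Averaging over the instances covered by Lemma 7 gives one instance on which this holds with probability $1-e^{-\Omega(n)}$. Since $d=2\ell n$, decreasing $c$ finishes the proof. ∎

## Appendix C. Proofs of Sampling Results

### C.1 Proof of Theorem 2

Rotate so that $M=I$. Let $n_0$ be the first $n<N$ at which $|\hat m_i(\theta_n^i,t_n)-m_i(\theta_n^i,t_n)|>\gamma/2$ for some $i$. Set $n_0=N$ if there is no such $n$.

**Exact agreement.** We claim that $\theta_n^i-\theta_n^0\in V_i$ for all $i\in[k]$ and $n\le n_0$. This holds at $n=0$. If it holds at some $n<n_0$, Lemma 1 shows that every coordinate of $\hat m_i(\theta_n^i,t_n)-b_n^0$ outside $I_i$ has magnitude at most $\gamma$. Thresholding removes these coordinates, and the common noise cancels. This proves the claim.

For $n<n_0$, we also have
$$\|b_n^i-m_i(\theta_n^i,t_n)\|_\infty\le3\gamma/2 . \tag{8}$$
The chain $\theta^*$ has noise $g_n$ and drift $b_n^*=b_n^0+\sum_i(b_n^i-b_n^0)$. On each $V_j$, including $V_0$, its state and drift agree with those of $\theta^j$. Moreover, $(\mu_*)_{V_j}=(\mu_j)_{V_j}$. By Lemma 1, (8) holds for $i=*$ as well.

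**Comparison with the true processes.** For $i\in\{0,\dots,k,*\}$, let $\xi^i$ follow $\theta^i$ up to time $n_0$ and use the exact drift $m_i$ from then on. Its drift is always within $3\gamma\sqrt d/2$ of the exact drift.

This drift is a function of the past noise vectors, which can be recovered recursively from the past of $\xi^i$. Lemma 2 therefore applies. Since $\operatorname{tr}\mathrm{Cov}(\mu_*)\le2(k+1)$, the divergences satisfy
$$\mathrm{KL}_i\le h+\tfrac98Td\gamma^2\le\frac{\varepsilon^2}{4(k+1)}\quad(0\le i\le k),\qquad\mathrm{KL}_*\le\frac{\varepsilon^2}4 .$$

**The models remain accurate.** If $n_0<N$, some $\xi^i$ visits a point where its model errs by more than $\gamma/2$. The true process for $\mu_i$ does so with probability at most $4N\eta^2/\gamma^2$.

For any event $E$, the Hellinger bound $|\sqrt{Q(E)}-\sqrt{P(E)}|^2\le\mathrm{KL}(P\|Q)$ implies $Q(E)\le2P(E)+2\mathrm{KL}(P\|Q)$. Using $N\le9(k+1)T/\varepsilon^2$, we obtain
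$$\mathbb P(n_0<N)\le\frac{8(k+1)N\eta^2}{\gamma^2}+\frac{\varepsilon^2}2\le\frac{648}{2500}\varepsilon+\frac\varepsilon4 .$$
When $n_0=N$, the output is $\xi_N^*/T$. By Pinsker's inequality, the law of $\xi_N^*/T$ is within $\varepsilon/\sqrt8$ of $\mu_*^\sigma$. The errors sum to less than $\varepsilon$. ∎

### C.2 Proof of Theorem 3

Throughout, $\mathfrak p$ denotes a fixed polynomial in $d,T,1/\varepsilon$. It does not depend on $w$ and may change between occurrences. We take $w$ to be a sufficiently small inverse polynomial, and then take $\eta$ small enough for Lemma 4. Each of the four events below fails with probability at most $\varepsilon/8$.

**Event 1: moments and times.** Let $K_L$ be (2) with the time average replaced by the average over $r_1,\dots,r_L$. Then $\mathbb E\|K_L-K\|_F^2\le(k+1)^2w^2$. We may thus assume that $\|K_L-K\|\le\mathfrak pw$, that all $r_l\ge w^{20}$, and that the moment estimates have error at most $w^{20}$. Condition on these times and estimates.

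Let $E_b$ be the spectral projections of $C_0$ for the same index clusters as $\hat E_b$. They are block diagonal with respect to the $V_j$, because $C_0$ is. The clusters are separated by at least $w/2$, so the Davis–Kahan theorem gives $\|\hat E_b-E_b\|\le\mathfrak pw^{19}$.

**Event 2: Gaussian coupling.** The matrices $C_i-C_0$ and $\Delta_i\Delta_i^\top$ are supported on $V_i$. By Lemma 1, $S$ is block diagonal with independent blocks. It is centered, $\|S\|_F\le\mathfrak p/w$, and $\mathbb ES^2=K_L$.

We use Zhai (2018, Theorem 1.1): a normalized sum of $J$ independent copies of a centered vector in $\mathbb R^D$ of norm at most $b$ is within $W_2$-distance $5\sqrt D\,b(1+\log J)/\sqrt J$ of the Gaussian with the same covariance. Here this distance is at most $\mathfrak pw^5$.

Step 2 makes at most $\mathfrak pw^{-16}$ calls to Lemma 4. They all succeed except with probability $\mathfrak pw^4$, and they then change each normalized sum by at most $\mathfrak pw^{12}$. We can therefore couple the $\hat G_q$ to independent centered Gaussian matrices $G_q$, each with the covariance of $S$, and assume that
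$$\|\hat G_q-G_q\|\le w^4,\qquad\|G_q\|\le\mathfrak p .$$
Each $G_q$ is block diagonal with independent blocks. So is $\Phi=\sum_bE_b(\sum_qG_q^2)E_b$, and $\|\hat\Phi-\Phi\|\le\mathfrak pw^4$.

**Event 3: no direction is missed.** Write $G_q=\sum_{r\le d^2}\Xi_{qr}B_r$. Here $\Xi$ is a square standard Gaussian matrix, and the fixed symmetric matrices $B_r$ satisfy $\sum_rB_r^2=K_L$. Then
$$\sum_q|G_qv|^2\ge s_{\min}(\Xi)^2\,v^\top K_Lv\qquad\text{for all }v .$$
The distance from each row of $\Xi$ to the span of the others is distributed as $|\mathcal N(0,1)|$. The inverse squares of these distances sum to $\|\Xi^{-1}\|_F^2$. A union bound lets us assume $s_{\min}(\Xi)\ge1/\mathfrak p$.

**Event 4: different factors have separated eigenvalues.** The $V_j$-blocks of $G_1,\dots,G_{d^2}$ are a linear image of a standard Gaussian vector in $\mathbb R^{d^4}$. These vectors are independent for different $j$. Condition on their directions.

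The $V_j$-block of $\Phi$ is then a fixed matrix multiplied by an independent $\chi^2_{d^4}$ variable. By Stirling's formula, the logarithm of this variable has density at most $d^2$. A union bound lets us assume that any two positive eigenvalues $\lambda,\lambda'$ from different blocks satisfy $|\log(\lambda/\lambda')|\ge\varepsilon/(16d^4)$.

**Active vectors.** Call a chosen eigenvector $\hat u$ *active* if its eigenvalue $\hat\lambda$ exceeds $w$, and *inert* otherwise. For an active vector, Event 4 shows that at most one block of $\Phi$ has an eigenvalue within $w/\mathfrak p$ of $\hat\lambda$. Since $|(\Phi-\hat\lambda I)\hat u|\le\mathfrak pw^4$, the vector $\hat u$ is within $\mathfrak pw^3$ of one $V_j$.

Project each active vector onto its $V_j$, collect the projections as the columns of $U$, and replace $U$ by $U(U^\top U)^{-1/2}$. The Gram matrix is block diagonal, so each column stays in its $V_j$. Project the inert vectors onto the orthogonal complement $W$ of these columns, and orthonormalize them in the same way.

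This produces an orthogonal matrix $O$ with $\|O-I\|\le\mathfrak pw^3$. For active $\hat u$, the vector $O^\top\hat u$ lies in one $V_j$. For inert $\hat u$, the vectors $O^\top\hat u$ form a basis of $W$. Both $W$ and $W^\perp$ are direct sums of their intersections with the $V_j$.

**Inert vectors.** An inert $\hat u$ lies in the range of one $\hat E_b$, so $\sum_q|\hat G_q\hat u|^2=\hat\lambda\le w$. For $v=O^\top\hat u$, Events 1–3 give $v^\top Kv\le\mathfrak pw$.

Each cluster has width at most $dw$. Hence $|C_0v-c_vv|\le\mathfrak pw$ for an eigenvalue $c_v\in[0,1]$ of $C_0$. Lemma 5, with $\omega=\mathfrak pw^{1/4}$, yields
$$\mathrm{TV}(\mu_i^\sigma,\mu_i'^\sigma)\le\mathfrak pw^{1/8},\qquad\mu_i'=(\mu_0)_W\otimes(\mu_i)_{W^\perp}. \tag{9}$$

The family $(\mu_i')$ is factorized with blocks $V_j\cap W^\perp$ for $j\ge1$ and background $V_0+W$. Let $\mu_*'$ be its composition. Both $\mu_*$ and $\mu_*'$ are products over the original $V_j$, with $V_j$-marginals equal to those of $\mu_j$ and $\mu_j'$, respectively. Summing over $j$ extends (9) to $i=*$.

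**Conclusion.** Let $\mu_i''$ be the image of $\mu_i'$ under $O$. This family is exactly factorized in the basis chosen in Step 3, and $\mu_0'',\dots,\mu_k''$ are supported in the ball of radius $\sqrt2$. Shifting $\mathcal N(0,\sigma^2I)$ by $x$ costs at most $|x|/\sigma$ in total variation. Therefore
$$\mathrm{TV}(\mu_i^\sigma,\mu_i''^\sigma)\le\zeta:=\mathfrak pw^{1/8},\qquad i\in\{0,\dots,k,*\}.$$

The step size $h$ does not depend on $w$. By Lemma 3, for sufficiently small inverse-polynomial $w$ and $\eta$, the original models meet the accuracy requirement of Theorem 2 for $(\mu_i'')$ with tolerance $\varepsilon/4$. We may also assume $\zeta\le\varepsilon/4$.

On the four events, the output law is thus within $\varepsilon/2$ of $\mu_*^\sigma$. Their total failure probability is at most $\varepsilon/2$. This proves (1), and every step takes polynomial time. ∎

### C.3 Proof of Proposition 1

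In form (a), all distributions are supported on a known finite product set. Run the sampler of Lemma 2 with drift $\hat m_i$, horizon $d$, and an exponentially small step. Rounding each gadget gives a sample within total variation $e^{-\Omega(d)}$ of $\mu_i$. With sufficiently many repetitions, the empirical law is also that close, except with probability $e^{-\Omega(d)}$.

Map these empirical laws through $M^{-1}$ and rescale them into the unit ball. By (5), their exact denoisers are $e^{-\Omega(d)}$-accurate for the transformed family, which is factorized by the identity. Apply Theorem 2 with $\sigma=1/d$ and $\varepsilon=e^{-c'd}$ for a small $c'>0$. Mapping back and rounding each gadget gives $\mu_*$ within total variation $e^{-\Omega(d)}$. ∎
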